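# Short memories suffice when a POMDP mixes faster than it is observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that remember little often do well on partially observed Markov decision processes (POMDPs), although they can be very poor in the worst case. We give a condition, with a sharp constant, under which they must do well. It involves the factor $\lambda$ by which transitions contract differences of distributions in Euclidean norm, and the effective number $\kappa$ of outputs of the sensor, which is at most the number of observations.

Suppose that rewards lie in $[0,1]$ and that $\kappa\lambda^2$ is at most a constant smaller than $1$. On a state space $\mathcal S$, a time-dependent policy that uses only the last $O(\log|\mathcal S|\cdot\log(|\mathcal S|/\varepsilon))$ observations and actions then loses at most $\varepsilon$ per period, for every horizon and discount factor. For a finite horizon, it can be computed with quasi-polynomially many operations. If moreover the transitions are doubly stochastic and the initial belief is uniform, $O(\log(2/\varepsilon))$ periods suffice, whatever the number of states. No positivity or observability is assumed.

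The constant $1$ is optimal. Among instances with $\kappa\lambda^2\le1$ and unrestricted numbers of actions and observations, a small constant loss can require $\exp(|\mathcal S|^{\Omega(1)})$ memory states, and approximating the value is PSPACE-hard.

## 1 Introduction

A POMDP describes the control of a system that is seen through a sensor. It has finite sets $\mathcal S$, $\mathcal O$ and $\mathcal A$ of states, observations and actions. The state $S_0$ is drawn from an initial belief $b$. In period $t$, the sensor emits $O_t$ with law $p(\cdot|S_t)$, and the controller picks $A_t$ knowing $(O_0,A_0,\dots,O_t)$. It earns an unobserved reward $r_t(S_t,A_t)\in[0,1]$, and the next state has law $p(\cdot|S_t,A_t)$. Given a horizon $T$ and a discount factor $\gamma\in(0,1]$, with $T=\infty$ allowed when $\gamma<1$, the problem is

$$v^*=\max_\delta v(\delta),\qquad v(\delta)=\mathbb E_\delta\Big[\sum_{0\le t<T}\gamma^t r_t(S_t,A_t)\Big].\tag{1}$$

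We call $(v^*-v(\delta))/\sum_{t<T}\gamma^t$ the *loss* of the policy $\delta$.

The finite-horizon problem is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987), and policies that ignore the past can have a large loss (Littman, 1994). Cohen and Parmentier (2023) nevertheless found that time-dependent memoryless policies do well on many benchmarks. Their short memory in the future (SMF) policy, which replans with such policies from the current belief, is competitive with a leading solver. Their bounds certify this one instance at a time, and leave open which property of a POMDP makes long memories unnecessary.

Known quantitative answers are mainly of two kinds. The first asks the rows of the transition matrices to overlap (McDonald and Yüksel, 2020; Kara and Yüksel, 2022); see Chatterjee et al. (2026) for a related Doeblin condition in the long run. Overlap fails for sparse dynamics. The second asks the sensor to be informative enough to separate any two beliefs (Even-Dar et al., 2007; Golowich et al., 2023), or to decode the state (Dobson et al., 2026). These conditions do not address a large sparse system seen through an arbitrary coarse sensor. Ergodicity of the hidden chain does not settle that case, because the belief of an ergodic chain may never forget its initial value (Kaijser, 1975).

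We compare the speed at which the dynamics destroy information with the speed at which the sensor supplies it. These speeds are measured by two numbers $\lambda$ and $\kappa$, defined in Section 2.

1. When $\kappa\lambda^2$ is bounded by a constant smaller than $1$, we construct a near-optimal policy that uses a short window of the history. The length of the window does not depend on the horizon or the discount factor. It does not depend on the number of states either, if the reference law used to define $\lambda$ is invariant under all actions and is the initial belief.
2. Under the same condition, the belief forgets its initial value exponentially fast under every policy. We also obtain guarantees for the SMF policy with a window in its look-ahead, and, in the invariant case above, for memoryless policies and the original SMF policy.
3. These results on forgetting and short windows fail at $\kappa\lambda^2=1$. Forgetting already fails with four states and a binary sensor. With growing action and observation sets, memory of size $\exp(|\mathcal S|^{\Omega(1)})$ is needed, and approximation is PSPACE-hard.

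Our condition is not comparable with the earlier ones, and to our knowledge the threshold is new. Several ingredients have precedents:

- Balancing leaked bits against an expander step is familiar in derandomization (Impagliazzo and Zuckerman, 1989).
- That a filter is stable when its unobserved directions decay is the detectability principle of van Handel (2009). We need a controlled and quantitative form of it.
- We use the martingale argument of Blackwell and Dubins (1962), and we measure the area spanned by two filters, as Atar and Zeitouni (1997) do. A square-root potential also appears in Golowich et al. (2023).
- The passage from forgetting to window policies on a bounded horizon is standard (Kara and Yüksel, 2022; Golowich et al., 2023).

Section 2 states the main theorem, and Section 3 presents the estimates behind it. Section 4 treats memoryless and SMF policies. Section 5 shows that the threshold is sharp. The proofs are in Appendix A.

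## 2 Window policies

**Windows.** A *$k$-window policy* chooses $A_t$ as a function of $t$, of $O_t$, and of the pairs $(O_i,A_i)$ with $t-k\le i<t$. For $k=0$ these are the memoryless policies of Cohen and Parmentier. A $k$-window policy is memoryless in the POMDP whose state and observation are extended by the window, so their integer program applies to it.

**Mixing and sensing.** Vectors are rows indexed by $\mathcal S$, and $\xi(\mathcal S)=\sum_s\xi(s)$ is the mass of $\xi$. Let $P_a$ be the transition matrix of action $a$, and let $D_o$ be the diagonal matrix with entries $p(o|s)$. Fix a probability vector $\pi$ with positive entries, for instance the uniform one, and set

$$\|\xi\|_\pi=\Big(\sum_s\frac{\xi(s)^2}{\pi(s)}\Big)^{1/2}.\tag{2}$$

This norm dominates $\|\xi\|_1$ and is monotone in the absolute values of the entries. Define

$$\lambda=\max_a\sup_{\xi\ne0,\ \xi(\mathcal S)=0}\frac{\|\xi P_a\|_\pi}{\|\xi\|_\pi},\qquad \kappa=\inf_\omega\max_s\sum_o\frac{p(o|s)^2}{\omega(o)},\qquad B=\max_a\|\pi P_a\|_\pi,\tag{3}$$

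where $\omega$ ranges over the positive probability vectors on $\mathcal O$.

The number $\lambda$ is a singular value. The number $\log\kappa$ is the Rényi capacity of order two of the sensor (Csiszár, 1995). We have $1\le\kappa\le|\mathcal O|$, so the condition below can be checked through $|\mathcal O|\lambda^2<1$. We have $B\ge1$, with equality when $\pi$ is invariant under every action. Invariance is not required.

**Theorem 1.** *For every $\rho\in(0,1)$ there is a constant $C$ with the following property. If $\lambda\sqrt\kappa\le\rho$, then for all rewards in $[0,1]$, all $T$, $\gamma$, $b$, and all $\varepsilon\in(0,1)$, some $k$-window policy has loss at most $\varepsilon$, where*

$$k=\Big\lceil C\,\log(2B)\,\log\frac{2B\|b\|_\pi}{\varepsilon}\Big\rceil .\tag{4}$$

*For finite $T$, such a policy can be computed with $O\big(Tk|\mathcal S|^2(|\mathcal A||\mathcal O|)^{k+1}\big)$ arithmetic operations.*

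For uniform $\pi$, both $B$ and $\|b\|_\pi$ are at most $\sqrt{|\mathcal S|}$, so the running time is quasi-polynomial. If $B=1$ and $b=\pi$, then $k=O(\log(2/\varepsilon))$. We have not optimized $C$.

**A large class of sparse instances.** Fix $d\ge2$. The sum of $d$ independent uniform permutation matrices, restricted to vectors of mass zero, has an operator norm that converges in probability to $2\sqrt{d-1}$ as the size grows (Bordenave and Collins, 2019). If each $P_a$ is the average of $d$ such matrices and $d\ge4|\mathcal O|$, then $B=1$ and $\kappa\lambda^2\le1-1/d+o(1)$ for uniform $\pi$. Theorem 1 therefore gives the following.

**Corollary 2.** *Fix $\mathcal A$, $\mathcal O$ and $d\ge4|\mathcal O|$, and draw the transitions as above. With probability tending to $1$ as $|\mathcal S|\to\infty$, the following holds simultaneously for all sensors, all rewards in $[0,1]$, and all $T$, $\gamma$, $\varepsilon$. From the uniform belief, a window of length $O(\log(2/\varepsilon))$ achieves loss $\varepsilon$. From any belief and for finite $T$, a policy with loss at most $\varepsilon$ can be computed with a number of operations polynomial in $|\mathcal S|$, $T$ and $1/\varepsilon$.*

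The sensor and the rewards may be chosen after seeing the transitions. For large $|\mathcal S|$, every $P_a$ has rows with disjoint supports, and no single observation separates all beliefs.

## 3 Forgetting of the belief state

Throughout this section $\lambda\sqrt\kappa\le\rho<1$. We put $\Gamma=B/(1-\rho)$ and $\bar\rho=(1+\rho)/2$. The letter $C$ denotes constants that depend only on $\rho$.

A deterministic policy assigns an action $a(y)$ to each nonempty word $y$ of observations. Given such a policy and a vector $\xi$, define

$$\xi_\emptyset=\xi,\qquad \xi_{yo}=\xi_yD_oP_{a(yo)},\qquad \mathrm{Obs}_t(\xi)=\sum_{|y|=t}|\xi_y(\mathcal S)|.$$

If $\mu$ is the law of $S_0$ and $|y|=t$, then $\mu_y(s)$ is the probability of observing $y$ and having $S_t=s$. If $\xi$ is a difference of two beliefs, $\mathrm{Obs}_t(\xi)$ measures how well $t$ observations tell them apart. It is nondecreasing in $t$ and at most $\|\xi\|_1$. The statements below hold for every deterministic policy, hence also for the continuation of a policy after any word.

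### 3.1 What is not observed cancels

**Proposition 3.** *For every vector $\xi$ and every $t\ge0$,*

$$\sum_{|y|=t}\|\xi_y\|_\pi\le\rho^t\|\xi\|_\pi+\Gamma\,\mathrm{Obs}_t(\xi),\tag{5}$$

$$\sum_{|y|=t}\|\xi_y\|_1\le\frac34\|\xi\|_1+\frac14\bar\rho^{\,t}\|\xi\|_\pi+\frac{\mathrm{Obs}_t(\xi)}{1-\rho}.\tag{6}$$

Applied to a belief, (5) says that beliefs stay spread out. Applied to a difference of beliefs, it says that the difference either shows in the observations or dies out. Inequality (6) does not involve $B$, which is why the window in (4) depends on $B$ only through logarithms.

### 3.2 Exponential forgetting

Let $N(\xi)=\|\xi\|_1+\|\xi\|_\pi/B$. For a nonnegative vector $\nu$ and any $\xi$, set

$$\Psi(\nu,\xi)=\Big(N(\nu)\,\min_{c\in\mathbb R}N(\xi-c\nu)\Big)^{1/2}.\tag{7}$$

This is the square root of an area. It vanishes when $\xi$ is proportional to $\nu$.

**Proposition 4.** *There is an integer $n_0\le C\log(2B)$, depending only on $\rho$ and $B$, such that $\sum_{|y|=n_0}\Psi(\nu_y,\xi_y)\le\frac12\Psi(\nu,\xi)$ for all $\nu\ge0$ and all $\xi$.*

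Let $\hat\pi_y=\pi_y/\pi_y(\mathcal S)$. This is the belief of a controller that takes $\pi$ as its prior and sees only the observations and actions along $y$. If $\pi_y=0$, then $\mu_y=0$ for every $\mu$, and we omit $y$ from the sums.

**Theorem 5.** *For every $\mu\ge0$ and every $t\ge0$,*

$$\sum_{|y|=t}\big\|\mu_y-\mu_y(\mathcal S)\,\hat\pi_y\big\|_1\le\phi(t)\,\|\mu\|_\pi,\qquad \phi(t)=\frac{48}{1-\rho}\,2^{-2t/(3n_0)}.\tag{8}$$

When $\mu$ is a belief, the left side is the expected distance between the true belief and $\hat\pi_y$.

### 3.3 Removing the horizon

Theorem 5 yields windows whose length grows with $\log T$. To remove this dependence we restart the controller periodically. The next proposition bounds the price of a restart.

**Proposition 6.** *Consider an undiscounted problem with at most $L$ periods and rewards in $[0,1]$, and let $R\ge2L\Gamma$. The optimal values from any two initial beliefs $\mu,\nu$ with $\|\mu\|_\pi,\|\nu\|_\pi\le R$ differ by at most $C\log^4R$.*

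The difficulty is that an optimal policy reacts to its observations, so it need not mix the two beliefs. In the proof, the controller that starts from $\nu$ imitates the other one on invented observations.

## 4 Memoryless and SMF policies

**Memoryless policies.** Well below the threshold, no window is needed when the actions share an invariant law.

**Proposition 7.** *Suppose that $\lambda\sqrt\kappa\le\rho<1$, that $\pi P_a=\pi$ for all $a$, and that $b=\pi$. Then some memoryless policy has loss at most $\rho/(1-\rho)$.*

For the instances of Corollary 2 with the uniform initial belief, this loss is $O(\sqrt{|\mathcal O|/d})$ when $d\ge8|\mathcal O|$.

**Replanning.** Let the rewards be stationary, with $\gamma<1$ and $T=\infty$. A *$k$-window plan* consists of a first action, followed by actions that depend only on the elapsed time, the current observation and the last $k$ observation–action pairs.

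Fix a rolling horizon $H$. In each period, the policy $\mathrm{SMF}(k,H)$ computes the exact posterior law of the state. From that law, it finds a plan maximizing the expected discounted reward of periods $0,\dots,H$ plus $\gamma^{H+1}$ times the fully observed value of $S_{H+1}$. It plays the first action of this plan. The policy of Cohen and Parmentier is $\mathrm{SMF}(0,H)$.

**Corollary 8.** *Under the assumptions of Theorem 1, with $k$ as in (4), the loss of $\mathrm{SMF}(k,H)$ is at most $\varepsilon+2\gamma^{H+1}/(1-\gamma)$. Under those of Proposition 7, the loss of $\mathrm{SMF}(0,H)$ is at most $\rho/(1-\rho)+2\gamma^{H+1}/(1-\gamma)$.*

## 5 Sharpness of the threshold

Let $q\ge2$ be a power of two. Take the states to be the pairs $(o,z)\in\mathbb F_q^2$, and let the sensor show $o$. Let $G$ be the transition matrix of the move

$$(o,z)\longmapsto(o',\,z+oo'),\qquad o'\text{ uniform in }\mathbb F_q.\tag{9}$$

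For $q=2$ this is the Rudin–Shapiro recursion, and it behaves like the example of Kaijser (1975). The chain mixes rapidly, but only because a mask is added to $z$. A controller that remembers everything can remove the mask.

A *controller with $M$ memory states* chooses its action and its next memory state from the time, its current memory state and the current observation. A $k$-window policy is such a controller with $M=(|\mathcal A||\mathcal O|)^k$.

**Theorem 9.** *Consider instances with uniform $\pi$, doubly stochastic transitions, stationary rewards in $\{0,1\}$, $\gamma=1$, and $\kappa\lambda^2\le1$.*

*(a) For every power of two $q\ge2$, there is such an instance with $q^2$ states and $q$ observations, and a belief $\mu$, for which the left side of (8) equals $2-2/q$ at all times.*

*(b) There are $c>0$ and arbitrarily large such instances, with $|\mathcal A|,|\mathcal O|,T\le|\mathcal S|$, on which every controller with at most $\exp(|\mathcal S|^c)$ memory states has loss at least $1/40$.*

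*(c) There is $\varepsilon_0>0$ such that approximating $v^*/T$ within $\varepsilon_0$ on such instances is PSPACE-hard, with $T$ given in unary.*

In (b) and (c) we have $\lambda\le|\mathcal S|^{-1/4}$, so even extremely fast mixing is not enough without a bound on the sensor. These two parts use growing action and observation sets. The theorem shows that the constant $1$ is optimal for the class as a whole. It does not say that every instance above the threshold needs a long memory.

## A Proofs

### A.1 Proofs of Section 3

We use two one-step inequalities. For any $\omega$ as in (3), Cauchy–Schwarz gives $\sum_o\|\xi D_o\|_\pi\le(\sum_o\|\xi D_o\|_\pi^2/\omega(o))^{1/2}$. Hence

$$\sum_o\|\xi D_o\|_\pi\le\sqrt\kappa\,\|\xi\|_\pi.\tag{10}$$

Next, $\xi-\xi(\mathcal S)\pi$ is the orthogonal projection of $\xi$ on the vectors of mass zero, so its norm is at most $\|\xi\|_\pi$. Hence

$$\|\xi P_a\|_\pi\le\lambda\|\xi\|_\pi+B\,|\xi(\mathcal S)|.\tag{11}$$

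We also use that $\sum_{y\in Y}\|\xi_y\|_1\le\|\xi\|_1$ whenever no word of $Y$ is a proper prefix of another.

**Proof of Proposition 3.** By (10) and (11), the left side of (5) at time $t+1$ is at most $\rho$ times its value at time $t$, plus $B\,\mathrm{Obs}_{t+1}(\xi)$. Since $\mathrm{Obs}_t$ is nondecreasing, (5) follows.

For (6), put $\tau=(1-\rho)/4$. Call $\zeta$ *balanced* if $|\zeta(\mathcal S)|<\tau\|\zeta\|_1$. We claim that for balanced $\zeta$ we can write $\zeta P_a=\eta+e$ with

$$\|\eta\|_\pi\le\frac{1+\tau}{1-\tau}\lambda\|\zeta\|_\pi,\qquad \|e\|_1\le\tau\big(\|\zeta\|_1-\|\eta\|_1\big).$$

Write $\zeta=\alpha\mu-\beta\nu$, where $\alpha,\beta>0$ and $\mu,\nu$ are probability vectors with disjoint supports. Let $\chi=(\mu-\nu)P_a$, and let $c=\min(\mu P_a,\nu P_a)$ entrywise. Set $\eta=\alpha\chi^+-\beta\chi^-$ and $e=(\alpha-\beta)c$. Then $\zeta P_a=\eta+e$, and

$$\|\eta\|_\pi\le\max(\alpha,\beta)\,\lambda\,\|\mu-\nu\|_\pi\le\frac{\max(\alpha,\beta)}{\min(\alpha,\beta)}\,\lambda\,\|\zeta\|_\pi .$$

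Moreover $\|\zeta\|_1-\|\eta\|_1=(\alpha+\beta)c(\mathcal S)$ and $\|e\|_1=|\alpha-\beta|\,c(\mathcal S)$. The claim follows from $|\alpha-\beta|<\tau(\alpha+\beta)$.

We now explore the tree of words down to depth $t$. The root is active, with $\eta^\emptyset=\xi$. For an active word $y$ with $|y|<t$ and an observation $o$, let $\zeta^{yo}=\eta^yD_o$. If this vector is not balanced, declare $yo$ stopped. Otherwise declare $yo$ active, and use the claim to write $\zeta^{yo}P_{a(yo)}=\eta^{yo}+e^{yo}$. Define

$$\Lambda=\sum_{y\ne\emptyset\text{ active}}\big(\|\zeta^y\|_1-\|\eta^y\|_1\big),\qquad Z=\sum_{y\text{ stopped}}\|\zeta^y\|_1,\qquad E=\sum_{y\text{ active},\,|y|=t}\|\eta^y\|_1 .$$

Splitting by observations preserves the $\ell_1$ norm, so $\|\xi\|_1=\Lambda+Z+E$. The vectors $e^y$ have total $\ell_1$ norm at most $\tau\Lambda$. Since $\rho(1+\tau)/(1-\tau)\le\bar\rho$, the claim and (10) give $E\le\bar\rho^{\,t}\|\xi\|_\pi$.

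By linearity, $\xi_y$ is the sum of the tracked (or stopped) vector and of the errors created along $y$, all propagated to $y$. This has two consequences. First,

$$\sum_{|y|=t}\|\xi_y\|_1\le E+Z+\tau\Lambda\le\|\xi\|_1-\Lambda/2 .$$

Second, no stopped word is a proper prefix of another, so

$$\tau Z\le\sum_{y\text{ stopped}}|\zeta^y(\mathcal S)|\le\sum_{y\text{ stopped}}|\xi_y(\mathcal S)|+\tau\Lambda\le\mathrm{Obs}_t(\xi)+\tau\Lambda .$$

Thus $2\Lambda\ge\|\xi\|_1-E-\mathrm{Obs}_t(\xi)/\tau$. Substituting this in the first consequence gives (6). ∎

**Proof of Proposition 4.** Put $K=8/(1-\rho)$, and let $\ell$ be the least integer with $\bar\rho^{\,\ell}\le1/(2B)$. Dividing (5) by $B$ and adding (6) gives

$$\sum_{|y|=\ell}N(\xi_y)\le\tfrac34N(\xi)+\tfrac{2}{1-\rho}\,\mathrm{Obs}_\ell(\xi).$$

By iteration,

$$\sum_{|y|=j\ell}N(\xi_y)\le(3/4)^jN(\xi)+K\,\mathrm{Obs}_{j\ell}(\xi).\tag{12}$$

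Inequality (5) also gives, for every $t$,

$$\sum_{|y|=t}N(\xi_y)\le K\,N(\xi).\tag{13}$$

*Step 1: a pointwise bound.* For $\mu,\nu\ge0$, $\sigma=\mu+\nu$ and $c\in[0,1]$, we have

$$\Psi(\nu,\mu)^2\le3N(\sigma)\,N(\mu-c\sigma).\tag{14}$$

To see this, let $f=\mu-c\sigma=(1-c)\mu-c\nu$ and $g=\min_{c'}N(\mu-c'\nu)$. Then $g\le N(\mu)$, $(1-c)g\le N(f)$, and $cN(\nu)\le N(f)+(1-c)N(\mu)$. Hence

$$N(\nu)g=(1-c)N(\nu)g+cN(\nu)g\le\big(N(\nu)+2N(\mu)\big)N(f),$$

which gives (14).

*Step 2: two nonnegative vectors.* Let $\theta=1/(384K^3)$ and $J=\lceil\theta^{-2}\rceil$. Take the least $j$ with $(3/4)^j\le\theta$, and put $h=j\ell$ and $n_0=Jh$. Then $n_0\le C\log(2B)$.

Let $\mu,\nu\ge0$ satisfy $N(\mu)=N(\nu)=1$, and let $\sigma=\mu+\nu$. Draw the observations with probabilities $\sigma_y(\mathcal S)/\sigma(\mathcal S)$. The ratio $c_y=\mu_y(\mathcal S)/\sigma_y(\mathcal S)$, set to $0$ when $\sigma_y=0$, is then a martingale with values in $[0,1]$. Its squared increments over $J$ consecutive intervals of length $h$ have total expectation at most $1$. So for some $i<J$, its increment between times $ih$ and $(i+1)h$ has expected absolute value at most $\theta$.

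For $|y|=ih$, put $f^y=\mu_y-c_y\sigma_y$. Then $|f^y|\le\sigma_y$, so $\sum_yN(f^y)\le2K$ by (13). By the choice of $i$, and for the policies continued after each $y$,

$$\sum_y\mathrm{Obs}_h(f^y)\le\sigma(\mathcal S)\,\theta\le2\theta .$$

By (12), the vectors $f^y$ propagated for $h$ periods have total $N$-norm at most $4K\theta$. By (13), their total $N$-norm at depth $n_0$ is at most $4K^2\theta$.

At a word $x$ of length $n_0$ that extends $y$, the propagated vector is $\mu_x-c_y\sigma_x$. Therefore (14), Cauchy–Schwarz and (13) give

$$\sum_{|x|=n_0}\Psi(\nu_x,\mu_x)\le\big(3\cdot2K\cdot4K^2\theta\big)^{1/2}=\tfrac14 .$$

By homogeneity, this sum is at most $\frac14\sqrt{N(\nu)N(\mu)}$ for all $\mu,\nu\ge0$.

*Step 3: a signed vector.* Take $c$ attaining the minimum in (7), and write $\xi-c\nu=\mu^+-\mu^-$ with positive and negative parts. Both parts have $N$-norm at most $N(\xi-c\nu)$. The function $\Psi(\nu_x,\cdot)$ is even, subadditive, and unchanged by adding multiples of $\nu_x$. Applying Step 2 to $\mu^+$ and $\mu^-$ completes the proof. ∎

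**Proof of Theorem 5.** By (13) and Cauchy–Schwarz, $\sum_{|y|=t}\Psi(\nu_y,\xi_y)\le K\Psi(\nu,\xi)$ for every $t$. Combining this with Proposition 4, and using $N\le2\|\cdot\|_\pi$, we get

$$\sum_{|y|=t}\Psi(\pi_y,\mu_y)\le2K\,2^{-t/n_0}\,\Psi(\pi,\mu)\le4K\,2^{-t/n_0}\,\|\mu\|_\pi^{1/2}.$$

Let $\Delta_y$ be the summand in (8). The map $\xi\mapsto\xi-\xi(\mathcal S)\hat\pi_y$ vanishes at $\pi_y$ and has norm at most $2$ on $\ell_1$. Hence $\pi_y(\mathcal S)\Delta_y\le2\Psi(\pi_y,\mu_y)^2$ and $\Delta_y\le2\mu_y(\mathcal S)$.

Write $\mu_y(\mathcal S)=\sum_s\mu(s)\,\mathbb P(y\mid S_0=s)$. Cauchy–Schwarz gives $\sum_y\mu_y(\mathcal S)^2/\pi_y(\mathcal S)\le\|\mu\|_\pi^2$. By Hölder's inequality,

$$\sum_y\Delta_y\le\Big(\sum_y\sqrt{\pi_y(\mathcal S)\Delta_y}\Big)^{2/3}\Big(\sum_y\frac{\Delta_y^2}{\pi_y(\mathcal S)}\Big)^{1/3}\le6K\,2^{-2t/(3n_0)}\,\|\mu\|_\pi .\qquad∎$$

**Proof of Proposition 6.** Extend the rewards by zero after the last period. Let $V_t$ be the optimal value from period $t$, as a function of the law of $S_t$, extended homogeneously to nonnegative vectors. It is a maximum of linear forms with coefficients in $[0,L]$. So it is subadditive and $L$-Lipschitz for $\|\cdot\|_1$.

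Let $\overline V_t$ and $\underline V_t$ be its maximum and minimum over beliefs of norm at most $R$, and let $s_t=\overline V_t-\underline V_t$. For every $\chi\ge0$,

$$\underline V_t\,\chi(\mathcal S)-\frac LR\|\chi\|_\pi\le V_t(\chi)\le\overline V_t\,\chi(\mathcal S)+\frac LR\|\chi\|_\pi .\tag{15}$$

Indeed, either $\|\chi\|_\pi\le R\chi(\mathcal S)$, or $L\chi(\mathcal S)\le L\|\chi\|_\pi/R$.

Let $h$ be the least integer with $2R\rho^h\le1$ and $6LR\,\phi(h)\le1$. Then $h\le C\log^2R$. Fix $t$ and two beliefs $\mu,\nu$ of norm at most $R$. Let $\delta$ be a deterministic optimal policy from $\mu$ at time $t$. Let $P_y$ be the product of the transition matrices of the actions that $\delta$ takes along $y$.

*Step 1: meeting on invented observations.* We find $i\le h$, a probability $w$ on the words of length $i$, and vectors $c^y\ge0$ such that

$$c^y\le\mu_y,\qquad c^y\le w(y)\,\nu P_y,\qquad \alpha:=\sum_{|y|=i}c^y(\mathcal S)\ge\frac1{2h+2}.$$

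Start with $\eta^\emptyset=\mu-\nu$, $c^\emptyset=\min(\mu,\nu)$ and $w(\emptyset)=1$. Given $\eta=\eta^y$ of mass zero, let $w(o|y)=(\eta^+D_o)(\mathcal S)/\eta^+(\mathcal S)$. If $\eta=0$, take any probability instead. Put $w(yo)=w(y)w(o|y)$, and

$$f=\eta^+D_oP_{a(yo)},\qquad g=w(o|y)\,\eta^-P_{a(yo)},\qquad \eta^{yo}=f-g,\qquad c^{yo}=\min(f,g).$$

Each $\eta^{yo}$ has mass zero. By induction, $(\eta^y)^++c^y\le\mu_y$ and $(\eta^y)^-+c^y\le w(y)\nu P_y$.

The vector $\eta^+D_o-w(o|y)\eta^-$ has mass zero, and equals $\eta D'_o$ for a modified sensor. This sensor has law $p(\cdot|s)$ where $\eta(s)>0$, and law $w(\cdot|y)$ elsewhere. The latter law is a mixture of laws $p(\cdot|s)$. So, by convexity, the modified sensor also satisfies (10). It follows that $\sum_{|y|=h}\|\eta^y\|_\pi\le2R\rho^h\le1$.

Conservation of mass gives

$$\sum_{|y|\le h}c^y(\mathcal S)=1-\tfrac12\sum_{|y|=h}\|\eta^y\|_1\ge\tfrac12 .$$

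One of the $h+1$ depths is therefore a suitable $i$.

*Step 2: comparing the values.* For $|y|=i$, write $\mu_y=c^y+f^y$ and $\nu^y:=w(y)\nu P_y=c^y+g^y$. Below, $x$ ranges over the words of length $2h-i$, subscripts $x$ refer to the continuation of $\delta$ after $y$, and $V=V_{t+2h}$. By optimality of $\delta$ and subadditivity,

$$V_t(\mu)\le2h+\sum_{y,x}\big(V(c^y_x)+V(f^y_x)\big).$$

From $\nu$, use the following policy. Draw $y$ from $w$, and play the actions of $\delta$ along $y$ while ignoring the real observations. Continue $\delta$ on the real observations until time $t+2h$, then play optimally. This gives $V_t(\nu)\ge\sum_{y,x}V(\nu^y_x)$.

By (11) and $\lambda\le\rho$, we have $\sum_y\|\nu^y\|_\pi\le R+\Gamma\le2R$. Apply Theorem 5 to $c^y$, $g^y$ and $\nu^y$. After $x$, all three are close to multiples of the same vector, and $V$ is additive on such multiples. Since $2h-i\ge h$,

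$$V_t(\nu)\ge\sum_{y,x}\big(V(c^y_x)+V(g^y_x)\big)-6LR\,\phi(h).$$

The families $(f^y_x)$ and $(g^y_x)$ each have total mass $1-\alpha$. By (5), each has total $\|\cdot\|_\pi$-norm at most $2R\rho^h+\Gamma\le2\Gamma\le R/L$. Subtracting the two value bounds and using (15), we obtain

$$s_t\le2h+3+\Big(1-\frac1{2h+2}\Big)s_{t+2h}.$$

Since $s_t=0$ for large $t$, this yields $s_0\le(2h+3)(2h+2)\le C\log^4R$. ∎

### A.2 Proof of Theorem 1

*One block.* Consider an undiscounted problem with at most $L$ periods, rewards in $[0,1]$, and initial belief $\mu$. Let $Z_t$ be the list of the last $\min(t,k)$ observation–action pairs. For $t\le k$, let $\beta_t(z)$ be the exact law of $S_t$ given $Z_t=z$. For $t>k$, let it be the law obtained by filtering along $z$ from the prior $\pi$. Take any belief if this is undefined.

Starting from $U=0$ after the last period, compute

$$U_t(z)=\sum_o\max_a\sum_s\beta_t(z)(s)\,p(o|s)\big[r_t(s,a)+U_{t+1}(z')\big],$$

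where $z'$ is the window updated with $(o,a)$. The maximizers define a $k$-window policy $\hat\delta$.

Under any deterministic policy, let $\mu^{(t)}$ be the law of $S_t$ given the history before $O_t$. Apply Theorem 5 at each history of length $t-k$, and then (5). This gives

$$\mathbb E\,\|\mu^{(t)}-\beta_t(Z_t)\|_1\le\phi(k)\,(\|\mu\|_\pi+\Gamma).$$

The bracket in the recursion lies in $[0,L]$. Hence $\mathbb E[r_t+U_{t+1}(Z_{t+1})-U_t(Z_t)]$ is at most $L$ times this bound. Under $\hat\delta$, it is also at least $-L$ times this bound. Summing over $t$ shows that $\hat\delta$ is within $2L^2\phi(k)(\|\mu\|_\pi+\Gamma)$ of the optimal value.

*Choice of the parameters.* Put $X=2B\|b\|_\pi/\varepsilon$, $L=\max(L_0,\lceil X^2\rceil)$ and $R=2L(\Gamma+\|b\|_\pi)$. Then $R\le2L^2/(1-\rho)$ and $\varepsilon L/2\ge\sqrt L$. For a large enough $L_0$ depending only on $\rho$, the bound of Proposition 6 is therefore at most $\varepsilon L/2-1$. For a large enough $C$ in (4), we also have $2L^2\phi(k)(\|b\|_\pi+2\Gamma)\le\varepsilon/2$.

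*All blocks.* Cut the horizon into blocks of $L$ periods, the last one possibly shorter. In block $j\ge0$, use the rewards $\gamma^{t-jL}r_t$. Play the policy $\hat\delta$ built for the unconditional law of $S_{jL}$, which is determined by the earlier blocks. By (5), this law has norm at most $\|b\|_\pi+\Gamma\le R$.

In block $0$, our policy collects at least the optimal value of the block minus $\varepsilon/2$. In block $j\ge1$, it collects at least $\gamma^{jL}(\underline V_0-\varepsilon/2)$, with the notation of Proposition 6 for that block. By (5) and (15), an optimal policy for (1) collects at most $\gamma^{jL}(\overline V_0+1)$ there. Summing over the blocks, the total difference is at most

$$\frac\varepsilon2\sum_{j\ge0}\gamma^{jL}+\frac{\varepsilon L}2\sum_{j\ge1}\gamma^{jL}\le\varepsilon\sum_{t<T}\gamma^t ,$$

because $L\gamma^{jL}$ is at most the total weight of block $j-1$.

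The beliefs $\beta_t$ and the recursion for $U$ take the stated number of operations. So does the forward computation of the law of $(S_t,Z_t)$. ∎

### A.3 Proofs of Section 4

**Proof of Proposition 7.** Under any deterministic policy, let $d_t=\sum_{|y|=t}\|\pi_y-\pi_y(\mathcal S)\pi\|_\pi$. Since $\pi P_a=\pi$, the argument for (11), together with (10), gives

$$d_{t+1}\le\rho\sum_{|y|=t}\|\pi_y\|_\pi\le\rho(1+d_t).$$

As $d_0=0$, we get $d_t\le\rho/(1-\rho)$.

Let $g_t=\sum_o\max_a\sum_s\pi(s)p(o|s)r_t(s,a)$. A vector $\xi$ of mass zero integrates a $[0,1]$-valued function to at most $\|\xi\|_1/2$ in absolute value. So every policy earns at most $g_t+d_t/2$ in period $t$. The memoryless policy that attains the maxima in $g_t$ earns at least $g_t-d_t/2$. ∎

**Proof of Corollary 8.** This is the usual rollout argument (Bertsekas, 2005). Let $W(x)$ be the best infinite-horizon value of a $k$-window plan from the posterior $x$. The objective of $\mathrm{SMF}(k,H)$ differs from the infinite-horizon value of a plan by at most $e=\gamma^{H+1}/(1-\gamma)$.

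Given the next observation, the continuation of a plan is again a plan. So the chosen action $a$ and the next posterior $x'$ satisfy

$$W(x)\le\sum_sx(s)r(s,a)+\gamma\,\mathbb E\,W(x')+2e .$$

By iteration, the value of $\mathrm{SMF}(k,H)$ is at least $\mathbb E\,W(x_0)-2e/(1-\gamma)$, where $x_0$ is the posterior given $O_0$. Finally, $\mathbb E\,W(x_0)$ is at least the value of any $k$-window policy. Theorem 1 and Proposition 7 now give the two bounds. ∎

### A.4 Proof of Theorem 9

The sensor has $\kappa=q$, and $G$ is doubly stochastic. For a character $\chi$ of the additive group of $\mathbb F_q$, the matrix $G$ maps $f(o)\chi(z)$ to

$$\chi(z')\cdot\frac1q\sum_of(o)\chi(oo').$$

If $\chi$ is nontrivial, $[\chi(oo')]$ is a Hadamard matrix, so the norm is multiplied by $q^{-1/2}$. If $\chi$ is trivial and $f$ has mass zero, the image is zero. These subspaces are orthogonal, so $G$ has $\lambda=q^{-1/2}$. Consequently $K_aG$ has $\lambda\le q^{-1/2}$ for every doubly stochastic $K_a$.

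**Part (a).** Use a single action with matrix $G$, and let $\mu$ be uniform on $\{z=0\}$. After any word, the true belief is uniform on $q$ states, whereas $\hat\pi_y=\pi$. Their distance is $2-2/q$.

**A construction for (b) and (c).** Take a formula in conjunctive normal form with $m$ nonempty clauses, in variables $u_0,x_0,\dots,u_{n-1},x_{n-1}$. In round $i$, a fair coin sets $u_i$, and then a player sets $x_i$. Let $\mathrm{val}$ be the largest expected fraction of satisfied clauses that the player can achieve.

A *configuration* is a triple $(j,i,l)$, where $j$ is a clause, $i\in\mathbb Z_{2n}$ is a clock, and $l\in\mathbb Z_{n+1}$ is a counter. For bits $u,x$, let $g_{u,x}$ increase the clock by one. It also increases the counter by one if $i<n$ and one of the assignments $u_i=u$, $x_i=x$ satisfies clause $j$. This map is a permutation of the configurations. A configuration is *accepting* if $i\ge n$ and $l\ne0$.

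Let $q$ be the least power of two exceeding the cube of the number of configurations. Identify the configurations with a set $\mathcal U\subset\mathbb F_q$ in which no four distinct elements sum to zero. Such a set is built greedily, by avoiding the sums of three earlier elements. It satisfies $|\mathcal U\cap(\mathcal U+c)|\le2$ for every $c\ne0$. Fix a nonzero linear form $u:\mathbb F_q\to\mathbb F_2$.

An action is a pair $(x,c)\in\{0,1\}\times\mathbb F_q$. In state $(o,z)$, it earns $1$ if $z+c$ is an accepting configuration, and $0$ otherwise. It then changes $z$ as follows:

- If $z+c\in\mathcal U$, then $z$ becomes $c+g_{u(o),x}(z+c)$.
- Otherwise, $z$ is redrawn uniformly outside $c+\mathcal U$.

This step is doubly stochastic, and it is followed by the move (9). Hence $\kappa\lambda^2\le1$. Initially $o$ is uniform, and $z$ is independent of $o$ and uniform on the $m$ configurations $(j,0,0)$. The horizon is $T=2n$. The instance has polynomial size and can be built in polynomial time.

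The observations $o_0,o_1,\dots$ are independent and uniform, whatever the policy. Put $u_i=u(o_i)$, and call $c_t=\sum_{i<t}o_io_{i+1}$ the true mask. The controller knows $c_t$ when it acts. Fix a deterministic policy and condition on all the observations. Let $F$ be the fraction of clauses satisfied by the coins $u_i$ and the bits $x_i$ played in the first $n$ periods.

As long as the policy plays the true mask, $z_t+c_t$ is the configuration of a uniformly random clause. The expected reward is then $0$ for $t<n$, and $F$ for $t\ge n$.

At the first wrong mask $c$, at most two of the $m$ possible values of $z$ lie in $c+\mathcal U$. The others are redrawn. From then on, the law of $z$ is the sum of a vector of mass at most $2/m$ and a vector with entries at most $1/(q-|\mathcal U|)$. Both bounds persist, because the later steps act on $z$ by doubly stochastic matrices. So the expected reward in that period and in each later one is at most $2/m+|\mathcal U|/(q-|\mathcal U|)\le3/m$.

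Therefore every deterministic policy satisfies

$$\frac{v(\delta)}T\le\frac12\,\mathbb E_\delta F+\frac3m,\tag{16}$$

and a policy that always plays the true mask achieves $\frac12\mathbb E_\delta F$. The part of $o_i$ not determined by $u_i$ is only independent randomness for the player. Hence

$$\tfrac12\mathrm{val}\le v^*/T\le\tfrac12\mathrm{val}+3/m .$$

**Part (b).** Let $n=2n'$. For each $j<n'$, take the two clauses expressing $x_{n'+j}=u_j$. Then $m=2n'$ and $\mathrm{val}=1$.

Consider a controller with $M\le\frac12e^{n'/8}$ memory states. If it is randomized, fix its random choices. Given the observations from time $n'$ on, it can produce at most $M$ strings $(x_{n'},\dots,x_{2n'-1})$. These observations are independent of $(u_0,\dots,u_{n'-1})$.

By Hoeffding's inequality, a fixed string agrees with $(u_0,\dots,u_{n'-1})$ in at least $3n'/4$ places with probability at most $e^{-n'/8}$. So, with probability at least $1/2$, the controller violates at least $n'/4$ clauses. Thus $\mathbb E F\le15/16$. By (16), its loss is at least $1/32-3/m$, which is at least $1/40$ for large $n'$. Since $|\mathcal S|=q^2$ is polynomial in $n'$, part (b) follows.

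**Part (c).** Condon et al. (1997) prove that, for some constant ratio, approximating the optimal expected number of satisfied clauses of such a formula (MAX SSAT) within that ratio is PSPACE-hard. Random play shows that $\mathrm{val}\ge1/2$. So approximating $\mathrm{val}$ within some additive constant is also PSPACE-hard. Repeating each clause a constant number of times leaves $\mathrm{val}$ unchanged, and makes $3/m$ as small as we wish. The bounds on $v^*/T$ above complete the reduction. ∎
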